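# Conditionally Tight Bounds for Governed Stuttering Reduction of Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of extending stuttering equivalence for parity games to vertices of different players. Governed stuttering bisimilarity is such an extension. Unlike stuttering equivalence, it cannot be computed in quasi-linear time, unless satisfiability of polynomial-size circuits with $\ell$ inputs is decidable in time $2^{O(\sqrt{\ell\log\ell})}$. The same holds for every reduction that allows strategies to be mimicked up to stuttering and that removes a fixed fraction of the $n$ vertices whenever the governed stuttering quotient has size at most $n^\alpha$, for a fixed $0<\alpha<1$. We also compute the quotient in time $O(mq\log n)$, for $m$ edges and a quotient of size $q$. On sparse games, the resulting exponent $1+\alpha$ is optimal, unless circuit satisfiability has an algorithm exponentially faster than exhaustive search.

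## 1 Introduction

Parity games are infinite games between two players, *even* and *odd*, on a finite graph whose vertices carry priorities. Model checking for the modal $\mu$-calculus reduces to solving them. The resulting graphs are large, which makes it attractive to shrink them first.

Cranen, Keiren and Willemse [1] proposed stuttering equivalence for this purpose. Their soundness argument is that a strategy from one vertex can be mimicked from any equivalent vertex. Their experiments also exposed a weakness: vertices of different players are never related, so little is gained on games in which the players alternate often. They suggested looking for weaker relations, and later introduced *governed stuttering bisimilarity* [2,3]. The best published bound that we know for computing it is $O(n^2m)$, for $n$ vertices and $m$ edges [2], and we know of no published superlinear lower bound. Stuttering equivalence, meanwhile, can be computed in time $O(m\log n)$ [4].

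One would like to combine the compression of the former relation with the speed of the latter, if necessary by means of a third relation. We give two results on how far this is possible.

First, we prove conditional lower bounds for deterministic random access machines. They apply to all *faithful* equivalences, that is, those that allow strategies to be mimicked up to stuttering. Assume the Satisfiability Hypothesis, which says that 3SAT on $\ell$ variables has no $2^{\ell^{1-\varepsilon}}$ algorithm for any $\varepsilon>0$. Then every faithful reduction running in time $m\log^{O(1)}m$ retains more than 99% of the vertices of infinitely many games whose governed stuttering quotient has size at most $n^{0.01}$. Under the stronger assumption that exhaustive search is essentially optimal for circuit satisfiability, removing a fixed fraction of the vertices whenever the quotient has size at most $n^\alpha$ needs exponent at least $1+\alpha$. Two priorities and $m\le 3n$ suffice for both statements.

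Second, we compute governed stuttering bisimilarity in time $O(\min(mq,n^3)\log n)$, where $q\le 2m$ is the size of the quotient. This improves on $O(n^2m)$ at every density, and on sparse games it matches the conditional lower bound for every $0<\alpha<1$.

The closest earlier work is that of Chatterjee, Dvořák, Henzinger and Loitzenbauer [5] on generalised Büchi games. They show that forcing each of many targets is as hard as the Orthogonal Vectors problem. Our games exploit the same difficulty, and our algorithm borrows ideas from [4,5,6].

To obtain a bound from the Satisfiability Hypothesis, we apply a hypothetical fast reduction to its own computation. Such self-improvement arguments are due to Salamon and Wehar [7] and Williams [8]. The argument of [7] is for Turing machines and leaves random access machines open, although these are the machines on which partition refinement is fast. We avoid this obstacle by using the cycles in a game to simulate random access, following the cyclic circuits of Heath, Kolesnikov and Ostrovsky [9] and Heath [10].

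*Structure.* Section 2 fixes notation and states the hypotheses. Section 3 introduces the equivalences. Section 4 proves the lower bounds, and Section 5 presents the algorithm. Section 6 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Parity Games

A parity game $(V,\to,\Omega,\mathcal P)$ consists of a finite directed graph in which every vertex has a successor, priorities $\Omega:V\to\mathbb N$, and owners $\mathcal P:V\to\{0,1\}$. Player 0 is called even and player 1 odd. We write $n=|V|$ and $m=|{\to}|$.

*Plays and strategies.* A play is an infinite path, in which the owner of each vertex chooses the next one. Even wins if the least priority occurring infinitely often is even. A strategy $\phi$ prescribes one player's choices as a function of the history, and a $\phi$-play is a play that obeys it. Two infinite sequences are equal *up to stuttering* if they coincide after every finite maximal block of equal entries is shortened to one entry.

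*Attractors.* For $U,T\subseteq V$, let $\mathrm{Attr}_i(U,T)$ be the least set $A\supseteq T$ that contains

- every vertex of player $i$ in $U$ with some successor in $A$, and
- every vertex of the opponent in $U$ with all successors in $A$.

From $A$, player $i$ can force the play through $U$ to $T$. From all other vertices the opponent can prevent this. Attractors are computed in linear time by a backward search that keeps a successor counter for each vertex.

### 2.2 Machines and Hypotheses

Algorithms run on a deterministic word RAM with the usual instructions and a word size logarithmic in the running time. Logarithms are binary, and $\tilde O(t)$ means $t\log^{O(1)}t$. Circuits have fan-in two, and their size includes their inputs. We refer to three hypotheses, each asserted for all $\varepsilon>0$.

- The *Satisfiability Hypothesis* [11,12]: 3SAT on $\ell$ variables cannot be decided in time $O(2^{\ell^{1-\varepsilon}})$.
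- The *Circuit Hypothesis*: satisfiability of circuits with $\ell$ inputs and size $s$ cannot be decided in time $2^{(1-\varepsilon)\ell}s^{O(1)}$.
- The *Orthogonal Vectors Hypothesis*: given two sets of $N$ vectors in $\{0,1\}^d$, one cannot decide in time $N^{2-\varepsilon}d^{O(1)}$ whether a vector of the first is orthogonal to a vector of the second.

The Exponential Time Hypothesis and its strong form were recently refuted (see [13] for an account), and we use neither. To our knowledge, the three hypotheses above remain open.

## 3 Governed Stuttering Bisimilarity and Faithful Equivalences

We state the definition of [2,3] in terms of attractors. The translation is given by Lemmas 2 and 5 of [3].

**Definition 1.** An equivalence on $V$ is a *governed stuttering bisimulation* if every class $D$ satisfies the following conditions.

- (a) All vertices of $D$ have the same priority.
- (b) If $v\in D$ has an edge to a class $C\ne D$, then $D\subseteq\mathrm{Attr}_{\mathcal P(v)}(D,C)$.
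- (c) For each player $i$, the set $\mathrm{Attr}_i(D,V\setminus D)$ contains all of $D$ or none of it.

There is a largest such equivalence [2,3], called *governed stuttering bisimilarity* and written $\simeq$. The *quotient size* $q$ is the number of its classes plus the number of ordered pairs of distinct classes joined by an edge.

We next isolate the property on which the soundness argument of [1] rests.

**Definition 2.** An equivalence on $V$ is *faithful* if, for all related $v,w$ and every strategy $\phi$ of even, there is a strategy $\psi$ of even with the following property: every $\psi$-play from $w$ has the same priority sequence, up to stuttering, as some $\phi$-play from $v$.

A faithful equivalence preserves winners. It need not respect ownership or branching structure, and it need not be comparable with $\simeq$. The next two lemmas are variants of the soundness arguments in [2,3], proved here in the form that we need.

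**Lemma 1.** *If $U$ and $T$ are unions of $\simeq$-classes, then so is $A=\mathrm{Attr}_i(U,T)$.*

*Proof.* Build $A$ from $T$ one vertex at a time. Suppose that $v$ is the first vertex added whose class $D$ is not contained in $A$. Then $D\subseteq U$. The successors that caused $v$ to be added have their classes inside $A$, so they lie outside $D$. We distinguish two cases.

1. $\mathcal P(v)=i$. Then $v$ has an edge to a class $C\subseteq A$, and (b) gives $D\subseteq A$.
2. $\mathcal P(v)\ne i$. Then all successors of $v$ lie outside $D$. By (c), player $i$ can force the play out of $D$ from every vertex of $D$. Let $C\ne D$ be any class that receives an edge from $D$. By (b), some path leads from $v$ through $D$ to $C$. This path is a single edge, so $C\subseteq A$. Hence $D\subseteq A$.

Both cases contradict the choice of $v$. ∎

**Lemma 2.** *The equivalence $\simeq$ is faithful.*

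*Proof.* Let $v\simeq w$, and let $\phi$ be a strategy of even. The strategy $\psi$ maintains a *shadow*: a finite path from $v$ that obeys $\phi$ and ends in a vertex $u$ of the class $D$ that the actual play has just entered. Initially the shadow is $v$.

Consider the continuations of the shadow that obey $\phi$. Let $T$ be the union of the classes that they enter on first leaving $D$.

1. If none of them stays in $D$ forever, then $u\in\mathrm{Attr}_0(D,T)$. By Lemma 1 this set contains $D$, so $\psi$ can force the play through $D$ to $T$.
2. Otherwise, we use that $u\notin\mathrm{Attr}_1(D,V\setminus(D\cup T))$. By Lemma 1 this set is disjoint from $D$, so $\psi$ can ensure that the play stays in $D$ or leaves it for $T$.

If the play enters a class $C\subseteq T$, extend the shadow through $D$ to $C$. If it stays in $D$ forever, we are in the second case, and we extend the shadow by a continuation that does the same. In the limit, the shadow is a $\phi$-play with the same sequence of classes as the actual play, up to stuttering. ∎

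## 4 Lower Bounds

Our lower bounds concern algorithms that achieve even a small part of the compression offered by $\simeq$.

**Definition 3.** Let $0<\alpha<1$. An *$\alpha$-reducer* takes a game with priorities in $\{0,1\}$ and $m\le3n$, and returns the classes of a faithful equivalence. For some constant $\delta>0$, it must return at most $(1-\delta)n$ classes whenever $q\le n^\alpha$ and $n$ is sufficiently large.

An algorithm for $\simeq$, or for any coarser faithful equivalence, is an $\alpha$-reducer for every $\alpha$.

The proof has three parts. We show that a reducer can evaluate one Horn program on many inputs at once. We then express the reducer itself as a Horn program. Repeating these two steps eliminates the variables of a circuit in groups.

### 4.1 From Horn Programs to Games

A *Horn program* $H$ consists of finitely many atoms, a goal atom $g$, and rules $a\leftarrow b_1,\dots,b_r$ with $r\ge1$. The rules may be cyclic. The size $|H|$ is the number of atoms plus the total length of the rules. The program *accepts* a set $F$ of atoms if $g$ is derivable from $F$, which can be checked in linear time.

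Given $H$, sets of atoms $F_1,\dots,F_k$, and an integer $h\ge2$, we build a game consisting of a ladder and a core.

The *ladder* has vertices $y_0,\dots,y_{2hk-1}$, owned by even, with $\Omega(y_r)=r\bmod2$. Its edges are $y_0\to y_0$ and $y_r\to y_{r-1}$ for $r\ge1$. We name its $hk$ vertices of priority 1 as $e_{j,p}$, for $1\le j\le k$ and $1\le p\le h$, in any order.

All vertices of the *core* have priority 0. For each $p\le h$, the core contains the following copy of $H$.

- Each atom $a$ gives a vertex $a_p$ of even, with edges to $g_p$ and to the copies of the rules with head $a$.
- Each rule gives a vertex of odd, with edges to the copies of its premises.
- There is an edge $a_p\to e_{j,p}$ whenever $a\in F_j$.
- There is an edge $g_p\to e_{j,p'}$ for all $j$ and all $p'\ne p$.

Finally, put $v_{\{p\}}=g_p$. For every $I\subseteq\{1,\dots,h\}$ with $|I|\ge2$, the core contains a vertex $v_I$ of odd, with edges to $g_p$ and $v_{I\setminus\{p\}}$, where $p=\max I$. From $v_I$, odd thus chooses which $g_p$ with $p\in I$ is reached.

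**Lemma 3.** *If $H$ accepts every $F_j$, then all core vertices are related by $\simeq$, and $q\le5hk$. Otherwise, no faithful equivalence relates two distinct vertices $v_I$.*

*Proof.* Suppose that every $F_j$ is accepted. From any core vertex, even can force the play to some $g_p$. From there she can move directly to any $e_{j,p'}$ with $p'\ne p$.

She can also force the play from $g_p$ to $e_{j,p}$. At an atom outside $F_j$, she chooses the rule by which it is first derived from $F_j$. Every reply leads to an atom derived earlier. The play therefore reaches an atom in $F_j$, where she leaves for $e_{j,p}$.

All edges leaving the core start in vertices of even, and she can keep the play in the core forever. The core and the singletons of the ladder hence satisfy Definition 1. This partition has $2hk+1$ classes and $3hk-1$ adjacent pairs, and passing to a coarser partition increases neither number.

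Suppose now that $F_j$ is not accepted. We claim that even can force the play from $v_I$ to leave the core at $e_{j,p}$ if and only if $p\notin I$.

If $p\notin I$, the play reaches some $g_{p'}$ with $p'\neq p$, and she uses the direct edge. If $p\in I$, odd steers to $g_p$, and from then on always chooses a premise that is not derivable from $F_j$. This is possible because $g$ is not derivable, and every rule with an underivable head has an underivable premise. No atom of $F_j$ is visited, which proves the claim.

A play that leaves the core at $y_{2r-1}$ has exactly $r$ maximal blocks of priority 1, and a play that stays in the core has none. The priority sequence, even up to stuttering, thus determines where the play leaves the core. If a faithful equivalence relates $v_I$ and $v_{I'}$, then even can force the same exits from both vertices. By the claim, $I=I'$. ∎

**Lemma 4.** *Suppose that an $\alpha$-reducer runs in time $\tilde O(n^{1+\gamma})$, where $\gamma\ge0$, and fix $0<\beta<\alpha$. Given a Horn program $H$ of size at most $S$, and $k\le2S^\beta$ sets $F_j$ of total size at most $S$, one can decide in time $\tilde O(S^{1+\gamma})$ whether $H$ accepts them all.*

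*Proof.* Build the game above, with the least $h\ge2$ such that $2^h\ge h^3S$. Then $h=O(\log S)$ and $2^h=\tilde O(S)$. Apart from the vertices $v_I$ with $|I|\ge2$ and their outgoing edges, the game has $O(h^2S)=o(2^h)$ vertices and edges. Hence $n=(1+o(1))2^h$ and $m=(2+o(1))n$.

For large $S$, we therefore have
$$m\le3n,\qquad 5hk\le n^\alpha,\qquad 2^h-1>(1-\delta)n.$$
By Lemma 3, the reducer returns at most $(1-\delta)n$ classes exactly when all $F_j$ are accepted. Instances with small $S$ are solved directly. ∎

### 4.2 From Machines to Horn Programs

A Horn program *computes* $f:\{0,1\}^N\to\{0,1\}$ if it has atoms $\top$ and $(p,0),(p,1)$ for $p\le N$, and it accepts $\{\top\}\cup\{(p,x_p):p\le N\}$ exactly when $f(x)=1$. Input $p$ can be fixed to $b$ by adding the rule $(p,b)\leftarrow\top$. A circuit becomes a Horn program of linear size by taking two atoms per wire and one rule per row of each gate's truth table.

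The next lemma adapts the simulations of [9,10]. Memory that is read only once, and routing that does not wait for later requests, are ideas from that work. We give a proof because we need both the Horn form and the construction time.

**Lemma 5.** *Fix a RAM program $M$. Given $N\le t$, one can construct in time $\tilde O(t)$ a Horn program that computes whether $M$ accepts $x\in\{0,1\}^N$ within $t$ steps.*

*Proof.* We proceed in three steps.

*Step 1: reading each record once.* We express the computation as a sequence of records $\sigma_0,\dots,\sigma_{L-1}$ of polylogarithmic length, where $L=2^w=\tilde O(t)$. The sequence has the following properties.

- The first record is constant, and the last contains the verdict.
- Each $\sigma_r$ contains a *request*, which is blank or an index $u_r\le r$. Its *answer* is $0$ or $\sigma_{u_r}$, respectively.
- A circuit of polylogarithmic size computes $\sigma_{r+1}$ from $\sigma_r$, its answer, and at most one input bit, whose position depends only on $r$.
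- No index is requested twice.

To obtain it, precede the computation by $N$ writes that load the input. Keep the memory in a binary tree whose depth is the word size, with absent subtrees representing zeros. A record holds the registers and control state, a step counter, the index of the root, scratch space for one branch, and at most one tree node. A node consists of a memory word or of the indices of the records holding its children.

For each memory access, whether a read or a write, request the nodes on the relevant branch from the root downwards. Then emit fresh copies of the whole branch from the leaf upwards, one per record. The requested nodes no longer belong to the tree, so they are never requested again. Pad every step of $M$ to the same number $O(\log t)$ of records, and idle after termination or after $t$ steps.

*Step 2: delivering the answers.* We use *cells*, which are empty or hold polylogarithmically many bits. An *instruction* has a constant number of source cells and one target cell. If all sources are filled and their contents satisfy a condition, it fills the target with a function of those contents. Conditions and functions are given by circuits of polylogarithmic size. Each record and each input bit has a cell. We describe the other cells together with their intended contents.

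Call $0,\dots,L-1$ *rows*. At level $d\in\{0,\dots,w\}$, divide the rows into consecutive *segments* of length $2^d$, and provide a cell $P(d,r)$ for each row $r$. The cell $P(w,r)$ holds the request of $\sigma_r$. At a level $d<w$, the first cells of each segment hold, in order of issue, the non-blank requests whose index lies in that segment. They fit because the indices are distinct. The remaining cells are empty. In particular, a request for $u$ ends in $P(0,u)$.

For $d\ge1$, a counter cell at each row records how many requests in earlier rows of its segment are addressed to each half of the segment. It holds $(0,0)$ in the first row. In other rows it is computed from the counter and the cell $P(d,\cdot)$ of the preceding row, if both are filled. A non-blank request and its counter determine the row $\rho$ that the request must occupy at level $d-1$.

The request travels there in $d$ moves, carrying $\rho$ with it. Move $e$ replaces the $e$-th least significant bit of its current row by that of $\rho$. We provide an intermediate cell for each level, destination half, number of completed moves, and row.

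No two requests use the same intermediate cell. Such requests would come from rows $r<r'$ of one segment and be addressed to the same half, so their destinations would satisfy
$$0<\rho'-\rho\le r'-r.$$
A meeting after $e$ moves requires both $r'-r<2^e$ and $\rho\equiv\rho'\pmod{2^e}$, which is impossible.

Every cell that can hold a request also has a reply cell. Once $P(0,u)$ and $\sigma_u$ are filled, the reply cell of $P(0,u)$ receives $\sigma_u$. Each instruction that moves a request from a cell $c$ to a cell $c'$ has a companion. The companion has the same sources and condition, takes the reply cell of $c'$ as an additional source, and copies it to the reply cell of $c$. Blank requests are answered at once. The reply cell of $P(w,r)$ is used to compute $\sigma_{r+1}$.

A request has at most two possible next cells, so there are $O(Lw^2)$ instructions. Every instruction enabled by the intended contents writes the intended content of its target.

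Moreover, by induction on $r$, the record $\sigma_r$ is filled, its request is delivered, and its answer returns. Indeed, the counters on its route depend only on requests issued earlier, and the requested record has index at most $r$.

*Step 3: writing the rules.* Give each cell two atoms per bit, and an atom *filled* that follows from any of them. Translate the circuits of each instruction using private atoms. A rule for a target bit requires the corresponding output atom, the atom stating that the condition holds, and the atoms *filled* of all sources. Constants are derived from $\top$.

By induction on derivations, every derived atom of a cell agrees with that cell's intended content. Conversely, every execution of an instruction is reproduced by the rules. The accepting verdict in the last record therefore serves as the goal. The rules for each instruction can be generated in polylogarithmic time. ∎

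### 4.3 Applying a Reducer to Itself

We now combine Lemmas 4 and 5. The calculation for part 2 below follows Salamon and Wehar [7], who also anticipated a square-root exponent from an unbounded number of rounds.

**Theorem 1.** *Let $0<\alpha<1$ and $\gamma\ge0$, and suppose that an $\alpha$-reducer runs in time $\tilde O(n^{1+\gamma})$.*

1. *If $\gamma=0$, then satisfiability of circuits with $\ell$ inputs and size $s$ is decidable in time $2^{O(\sqrt{\ell\log\ell})}s^{O(1)}$.*
2. *For every fixed $\varepsilon>0$, it is decidable in time $O(2^{(\gamma/\alpha+\varepsilon)\ell})+s^{O(1)}$.*
3. *If $\gamma<\alpha$, then the Orthogonal Vectors Hypothesis is false.*

*Proof.* Fix $0<\beta<\alpha$. Let $S$ be sufficiently large, and let $H$ be a Horn program of size at most $S$ computing $f(x,z)$, where $z$ has at most $\lceil\beta\log S\rceil$ bits.

Consider the RAM program that receives $S$, $H$ and $x$, fixes $x$ in $H$, and applies Lemma 4, with size bound $2S$, to all assignments to $z$. It decides $\forall z\,f(x,z)$ in time $\tilde O(S^{1+\gamma})$. Apply Lemma 5 to this program, and fix all inputs except $x$. We obtain a Horn program computing $\forall z\,f(x,z)$, whose size and construction time are at most
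$$S^{1+\gamma}(\log S)^c.$$
We call this transformation a *round*. The same RAM program is used in every round, so the constant $c$ does not depend on the round.

Start with a Horn program of size $O(s)$ for the negation of the given circuit. Perform rounds until no inputs remain, and evaluate the last program. It accepts exactly when the circuit is unsatisfiable. We may assume $s\ge\ell\ge2$. Below, $K$ is a sufficiently large constant.

For part 1, put $\lambda=K\max(\log s,\sqrt{\ell\log\ell})$ and start with the size bound $2^\lambda$. Eliminate $\lceil\beta\lambda\rceil$ inputs per round, or all remaining ones if there are fewer. While the size bound is at most $2^{2\lambda}$, each round multiplies it by at most $(2\lambda)^c$. Since $\lambda^2/\log(2\lambda)\ge K^2\ell/\log(4K)$, a large $K$ ensures
$$\lceil\ell/(\beta\lambda)\rceil\cdot c\log(2\lambda)\le\lambda.$$
The size bound therefore never exceeds $2^{2\lambda}$, and the total time is $2^{O(\lambda)}$.

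For part 2, choose $\beta<\alpha$, $\eta>\gamma$ and an integer $R\geq1$ such that $u=(1+\eta)^R$ satisfies
$$\frac{\eta}{\beta}\cdot\frac{u}{u-1}\le\frac{\gamma}{\alpha}+\varepsilon.$$
For large $S$, a round turns the size bound $S$ into $S^{1+\eta}$. Start with the bound $2^\lambda$, where
$$\lambda=\max\Bigl(K\log s,\ \frac{\eta\ell}{\beta(u-1)}\Bigr).$$
In $R$ rounds we can eliminate at least $\beta\lambda\sum_{r=0}^{R-1}(1+\eta)^r=\beta\lambda(u-1)/\eta\ge\ell$ inputs. The time is $O(2^{u\lambda})$, as required.

For part 3, choose $\gamma<\beta<\alpha$. A circuit of size $O(Nd)$ checks that its input vector is orthogonal to no vector of the first set. Divide the second set into groups of at most $\lceil N^\beta\rceil$ vectors, and apply Lemma 4 to each of the $O(N^{1-\beta})$ groups. This takes time $\tilde O(N^{2+\gamma-\beta}d^{1+\gamma})$. ∎

**Corollary 1.** *Consider games with two priorities and $m\le3n$, and any assignment to these games of a faithful equivalence containing $\simeq$, such as $\simeq$ itself.*

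1. *Under the Satisfiability Hypothesis, one cannot decide in time $\tilde O(m)$ whether two given vertices are related.*
2. *Under either the Circuit Hypothesis or the Orthogonal Vectors Hypothesis, one cannot decide this in time $O(m^{2-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* Theorem 1 uses the reducer only through Lemma 4. By Lemma 3, the proof of Lemma 4 can ask whether $g_1$ and $g_2$ are related instead of counting classes, and this works for every $\alpha<1$. For the first claim, take $\gamma=0$. For the second, assume $\varepsilon<1$ and take $\gamma=1-\varepsilon$ and $\alpha=1-\varepsilon/2$. ∎

## 5 A Matching Algorithm

As in [2], we refine the partition of the vertices by priority. A *neighbour* of a block $B$ is another block that receives an edge from $B$.

Conditions (b) and (c) of Definition 1 give rise to *tests*. Each test computes $A=B\cap\mathrm{Attr}_i(B,T)$, where $T$ is either $V\setminus B$ or a neighbour that receives an edge from a vertex of player $i$ in $B$. In the latter case $A$ is non-empty. A test *fails* if $A$ is neither empty nor $B$, and we then split $B$ into $A$ and $X=B\setminus A$.

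By Lemma 1, blocks remain unions of $\simeq$-classes. When no test fails, the partition satisfies Definition 1, so it equals $\simeq$. The difficulty is to find a failing test without running all tests after every split.

Each search for a failing test starts with a *preliminary stage*. It lists, for every block and each of its neighbours, the vertices of the block with an edge to that neighbour. It runs all tests with $T=V\setminus B$, and all tests of blocks with only one neighbour. This takes time $O(m)$.

The preliminary stage also handles any block that has at least two neighbours and outgoing edges of both players. Such a block has a vertex of even with an edge to a neighbour $C$, and a vertex of odd with an edge to a neighbour $C'\ne C$. The latter vertex lies outside $\mathrm{Attr}_0(B,C)$, so this test fails.

If no failure has been found, the remaining tests concern *one-sided* blocks. In such a block, all edges to neighbours start in vertices of a single player $i$, so there is one test per neighbour. The next observation has a counterpart in the analysis of generalised Büchi games [5].

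**Lemma 6.** *Suppose that a failing test splits a one-sided block $B$ into $A$ and $X$. Every neighbour of $B$ whose test does not fail receives an edge from $X$.*

*Proof.* No vertex of player $i$ in $X$ has a successor in $A$. Every vertex of the opponent in $X$ has all its successors in $B$, and at least one in $X$. The opponent can thus keep the play in $X$ for as long as it stays in $B$. If player $i$ can nevertheless force it through $B$ to a neighbour, that neighbour receives an edge from $X$. ∎

We now arrange the search so that a long search always produces substantial progress.

**Theorem 2.** *Governed stuttering bisimilarity can be computed in time $O(\min(mq,n^3)\log n)$.*

*Proof.* We give one algorithm for each bound. The two can be run side by side.

*The bound $O(mq\log n)$.* Let $\mathrm{vol}(B)$ be the sum of the in-degrees and out-degrees of the vertices in $B$. After the preliminary stage, perform stages $\tau=1,2,4,\dots$. In stage $\tau$, treat each one-sided block $B$, with $k$ neighbours, as follows.

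1. Run $\min(\tau,k)$ of its tests to completion.
2. Start each of its $k$ tests, but abandon it once the vertices found have total volume greater than $\tau\,\mathrm{vol}(B)/k$.

On finding a failure, split the block and start a new search. Stop if a stage completes all tests without a failure.

The backward search takes time proportional to the volume of the vertices processed, including the time to reset its counters. We check the volume limit before processing each vertex. Since $k\le\mathrm{vol}(B)$, stage $\tau$ takes time $O(\tau m)$. The final search therefore costs $O(mq)$. So do all searches ending in the preliminary stage or in stage 1 together, as there are fewer than $q$ splits.

For the other searches we use the potential
$$\Phi=\sum_{B}\ \sum_{C\text{ neighbour of }B}\Bigl(1+\log\frac{2m}{\mathrm{vol}(B)}\Bigr).$$
A split replaces each term by one or two terms that are at least as large, and may add further terms. Hence $\Phi$ never decreases. Its final value is $O(q\log n)$.

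Suppose that a failure for $B$ is found in stage $2\tau$, and put $\theta=\mathrm{vol}(A)/\mathrm{vol}(B)$. Stage $\tau$ found no failure, so $\tau<k$ and $\tau$ tests of $B$ succeeded. By Lemma 6, at least $\tau$ neighbours receive an edge from $X$. The failing test was abandoned in stage $\tau$, so $\theta>\tau/k$.

The split increases the contribution of a neighbour of $B$ by

- at least $1$, if it receives edges from both $A$ and $X$;
- $\log(1/\theta)$, if it receives edges only from $A$;
- $\log(1/(1-\theta))\ge\theta$, if it receives edges only from $X$.

If $\theta\ge1/2$, at least $\tau$ neighbours gain at least $1$ each. If $\theta<1/2$, all $k$ neighbours gain at least $\theta$ each. In both cases $\Phi$ grows by at least $\tau$, while the search costs $O(\tau m)$. The bound follows.

*The bound $O(n^3\log n)$.* We modify stage $\tau$ using the sparse search of Chatterjee and Henzinger [6], applied to many targets as in [5]. Consider a one-sided block $B$ of player $i$. Call a vertex of $B$ *light* if it has at most $\tau$ predecessors of the opponent in $B$ and, in case it belongs to $i$, at most $\tau$ successors in $B$. For each neighbour $C$, do the following.

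1. Run its test, abandoning it once more than $\tau$ vertices have been found.
2. Compute the largest set $Z$ of light vertices without an edge to $C$ such that vertices of $i$ in $Z$ have no successor in $B\setminus Z$, and vertices of the opponent in $Z$ have a successor in $Z$.

If $Z$ is non-empty, the test fails, and we run it in full to obtain the split. The set $Z$ is computed by repeatedly deleting offending vertices. The only relevant edges are those within $B$ that leave a light vertex of $i$, or that lead from a vertex of the opponent to a light vertex.

After $O(m)$ preparation for the whole stage, both steps thus take time $O(\tau|B|)$ per neighbour. The stage costs $O(\tau n^2)$, and it completes all tests once $\tau\ge n$.

Suppose that a failure is found in stage $2\tau$. Then $|A|>\tau$. Also, $X$ contains a vertex that was not light in stage $\tau$, since otherwise $X\subseteq Z$ in that stage. Consequently, one of two cases applies.

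1. $|X|>\tau/2$. Then $\min(|A|,|X|)>\tau/2$. These minima sum to at most $n\log n$, because a vertex lies in the smaller part of a split at most $\log n$ times.
2. More than $\tau/2$ vertices of the opponent in $A$ have an edge to $X$. These vertices acquire an edge leaving their block for the first time, which happens at most once per vertex.

The values of $\tau$ therefore sum to $O(n\log n)$. The remaining searches cost $O(n^3)$ in total. ∎

If we stop the first algorithm after $O(n^{1+\alpha}\log n)$ steps, and return the identity relation when it has not finished, we obtain an $\alpha$-reducer. Together with Theorem 1, this determines the best exponent.

**Corollary 2.** *For every $0<\alpha<1$, there is an $\alpha$-reducer running in time $O(n^{1+\alpha}\log n)$ if $\alpha$ is rational, and in time $O(n^{1+\alpha+\varepsilon})$ for every $\varepsilon>0$ in general. Under either the Circuit Hypothesis or the Orthogonal Vectors Hypothesis, there is none running in time $O(n^{1+\alpha-\varepsilon})$ for any $\varepsilon>0$.*

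## 6 Conclusions

Under the Satisfiability Hypothesis, the speed of stuttering equivalence cannot be combined with the compression of governed stuttering bisimilarity, even approximately, by any faithful reduction. Under either of the other two hypotheses, the worst-case cost on sparse games is essentially the size of the game times the size of its quotient. On such games, our algorithm comes within a logarithmic factor of the $O(nm)$ bound that motivated the use of stuttering equivalence in [1].

The lower bounds are conditional, and they concern reduction rather than solving. Even wins every play of the games in Section 4. Methods that exploit the parity condition itself, such as partial solvers and delayed simulation [14], need not be faithful and are not covered.

Two issues remain open. We do not know whether $\simeq$ can be computed in time $\tilde O(nm)$ at intermediate densities, such as $m=n^{3/2}$. We have also not implemented the algorithm, so its effect on verification benchmarks remains to be measured.
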